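\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rl}{\rho_{\mathrm{loc}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Minimax Optimal, Nearly Linear-Time Classifier for Noisy Time Series
under Warping Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many Time Series Classification (TSC) problems, a class consists of the time
warps of a few templates. Aldroubi et al.\ showed that, without noise, one
training sample per template suffices for exact classification, and that a fast
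transport divergence has the correct class among its minimizers. We extend their
theorem to sampled, noisy signals, with no bound on the warps. Given $M$ training
signals with at most $k$ monotone pieces, and $N$ samples of a test signal with
noise level $\sigma$, our classifier runs in time $O(N\log\log N+Mk)$. It is
correct with high probability once the squared Euclidean distance from the clean
samples to the other classes exceeds $C\sigma^2k\log N$. We prove that this order
is optimal among all classifiers for $2\le k\le N^{1-\varepsilon}$. We also show
that the transport rule can fail at every positive noise level, and we repair it
so that the training samples may be noisy too.
\end{abstract}

\section{Introduction}

Two recordings of the same phenomenon seldom proceed at the same speed, and a
classifier for time series has to disregard this difference. Nearest neighbor
(1-NN) rules based on Dynamic Time Warping (DTW) \cite{sakoe} are the usual way
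of doing so, and remain a standard benchmark \cite{bagnall}. Mathematical results
related to this task come from three sources: (1) deformation models,
(2) algorithms for elastic distances, and (3) nonparametric statistics.

Deformation models describe a class as the set of warps of some templates. Our
starting point is the main theorem of Aldroubi, D\'iaz Mart\'in, Medri, Pas,
Rohde and Rubaiyat \cite[Section 4]{source}. For noiseless signals, and with one
training sample per template, it states that 1-NN with continuous DTW (CDTW)
returns the correct class. For their transport divergence $d_T$, which costs
$O(N\log N)$ per comparison, it states that the correct class is among the
minimizers. Other fast comparisons use a canonical parametrization
\cite{chirikjian} or a flow of diffeomorphisms \cite{difftw}.

Algorithms for the Fr\'echet distance give some protection against bounded noise,
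through the triangle inequality. This distance can be approximated within a
factor $3+\varepsilon$ in time $\widetilde O(N^{5/3})$ \cite{horst}, and within a
constant depending on $\varepsilon$ in time $O(N^{1+\varepsilon})$ \cite{huang}.
The resulting classification guarantees require the noise at every sample to be a
fraction of the distance between the templates. Gaussian noise of fixed variance
violates this requirement when $N$ is large.

Statistical methods exploit the averaging of random noise. Minimax testing has
been studied for signals that agree up to a shift \cite{collier}. Arbitrary warps
form a much larger nuisance parameter: the warps of a single ramp already include
all monotone signals with its endpoints. For fixed amplitude and noise level,
estimating $N$ samples of such a signal costs a total squared error of order
$N^{1/3}$ \cite{zhang,bellec}. A guarantee that first estimates the signal and
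then applies the Euclidean triangle inequality therefore needs a squared
separation of that order.

In this article we show that the correct order is $k\log N$, where $k$ is the
number of monotone pieces. We extract from the data a short list of values,
called a sketch, with two properties (Proposition \ref{prop:sketch}). The true
template takes these values in order, and every template that does so has a warp
close to the clean signal. An error is incurred only near the ends of the
monotone pieces, because the warp can follow the rest of each piece exactly.

Several ingredients are borrowed. Simultaneous tests on many scales and the
preference for the simplest compatible signal come from
\cite{donoho,davies,dumbgen,frick}. Geometrically growing bins for monotone
functions go back to Birg\'e \cite{birge}, and summaries by significant extrema
appear in \cite{signatures}. Our lower bound is an instance of the method of two
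priors with matching moments \cite{lepski,carpentier}. To our knowledge, the
two-sided guarantee for the sketch and the resulting minimax rate are new.

\medskip
\textbf{Summary of contributions:}
\begin{itemize}
\item We prove exact classification from $N$ samples corrupted by both random and
bounded noise, with one training signal per template. The cost is
$O(N\log\log N+Mk)$, compared with $O(MN\log N)$ for the $d_T$ rule of
\cite{source}. Theorem \ref{thm:main}.
\item We prove that no classifier, whatever its running time, works under a
separation of smaller order. Theorem \ref{thm:lower}.
\item We show that the $d_T$ rule is exact without noise, can fail with any
amount of it, and becomes exact again when applied to sketches, even with noisy
training data. Proposition \ref{prop:dT} and Theorem \ref{thm:training}.
\end{itemize}

\textbf{Organization of the paper:}
Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:model} describes
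the noise model and the sketch, and Section \ref{sec:results} states the
classification theorems. Proofs are collected in Section \ref{sec:proofs}, and
two standard probabilistic facts in Section \ref{sec:appendix}. The results are
theoretical; no experiments are reported.

\medskip
\textbf{Keywords:} Time Series Classification, Time Warping, Minimax Separation,
Multiscale Tests.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The mean of a vector $y$ over
a set of indices $B$ is $\bar y_B$. Running times count comparisons and
arithmetic operations on real numbers, including square roots.

\subsection{Piecewise monotone signals}

A \emph{signal} is a continuous function $s:[0,1]\to\R$ with finitely many
monotone pieces; constant stretches are allowed. Its \emph{turning sequence}
$(v_0,\dots,v_n)$ lists its values at $0$, at the successive changes of
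direction, and at $1$. The increments $v_j-v_{j-1}$ are nonzero and alternate in
sign, and $n$ is the \emph{number of pieces} ($n=0$ for a constant). The total
variation is $V(s)=\sum_j|v_j-v_{j-1}|$.

The \emph{constant-speed form} $\hat s:[0,1]\to\R$ is the piecewise linear signal
with the same turning sequence and slopes $\pm V(s)$. We have
$s=\hat s\circ F_s$, where $F_s(x)$ is the variation of $s$ on $[0,x]$ divided by
$V(s)$. For constant $s$ we take $F_s(x)=x$.

\begin{definition}
A signal $\phi$ \emph{visits} $(z_1,\dots,z_n)$ if $z_i=\phi(t_i)$ for some
$t_1\le\dots\le t_n$. The compact set of vectors in $\R^N$ visited by $\phi$ is
denoted by $\cO_N(\phi)$.
\end{definition}

Since $F_\phi$ is non-decreasing and onto, $\phi$ and $\hat\phi$ visit the same
sequences. The intermediate value theorem, applied to first hitting times, gives
the following property.
\begin{quote}
\textbf{(IV)} If $t\le t'$, then every finite sequence that moves monotonically
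from $\phi(t)$ to $\phi(t')$ is visited by $\phi$ at times in $[t,t']$.
\end{quote}
In particular, $\phi$ visits a sequence if and only if it visits the turning
sequence of its linear interpolant. If $\phi$ has at most $k$ pieces, a turning
sequence visited by $\phi$ has at most $k+1$ entries, because each change of
direction requires a new piece.

\medskip
\textbf{Computational cost:} Whether such a $\phi$ visits a given turning
sequence is decided in time $O(k)$. Reject it if it has more than $k+1$ entries;
otherwise choose each $t_i$ as early as possible on $\hat\phi$. Every step uses
up an entry or a piece.

\subsection{The $d_T$ divergence}

The signals in \cite{source} are continuous and piecewise $C^1$, and the zero set
of their derivative has finitely many components. As in that paper, we call this
hypothesis \textbf{H}. It implies piecewise monotonicity. For nonconstant signals
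satisfying \textbf{H},
\[
d_T(s,\phi)^2=\int_0^1|s(x)-\phi(g(x))|^2\sqrt{g'(x)}\,dx,
\qquad g=F_\phi^\dagger\circ F_s,
\]
where $F^\dagger(y)=\inf\{x:F(x)>y\}$ and $\inf\emptyset=1$. For constant-speed
forms $g$ is the identity, so
\begin{equation}\label{eq:L2}
d_T(\hat s,\hat\phi)=\|\hat s-\hat\phi\|_{L^2}.
\end{equation}
We use \eqref{eq:L2} as the definition when one of the two forms is constant.

\section{Model Class and Classification Problem}\label{sec:model}

\subsection{Model Class with Noise}

The \emph{atomic class} $\mathbb S_\phi$ is the set of signals with the same
turning sequence as $\phi$. A \emph{class} is a finite union of atomic classes,
and different classes are disjoint. Under \textbf{H} this is the model of
\cite{source}, in which $s$ and $\phi$ are equivalent when
$s\circ g_1=\phi\circ g_2$ for two warps $g_1,g_2$; see Section
\ref{sec:proofdT}. Only Proposition \ref{prop:dT} uses \textbf{H}.

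The \emph{sample vector} of $s$ is $\theta=\big(s(i/(N+1))\big)_{i\in[N]}$. The
sample vectors of the members of $\mathbb S_\phi$ form exactly the set
$\cO_N(\phi)$. Indeed, $\cO_N(s)=\cO_N(\phi)$ for $s\in\mathbb S_\phi$, and any
times $t_1\le\dots\le t_N$ can be interpolated by a piecewise linear warp.

\medskip
\textbf{Standing assumptions.} We have $N\ge4$ and $k\ge1$, and we observe
\begin{equation}\label{eq:model}
Y=\theta+e+\xi,\qquad \|e\|_\infty\le\delta,\qquad
\E\exp\langle a,\xi\rangle\le\exp(\sigma^2\|a\|_2^2/2)\quad(a\in\R^N).
\end{equation}
The bounds $\sigma,\delta\ge0$ are known. Independent $\mathcal N(0,\sigma^2)$
noise is the main example, but the entries of $\xi$ need not be independent, and
$e$ may depend on $\xi$. For an error probability $\alpha\in(0,1)$ we set
\begin{equation}\label{eq:lambda}
\lambda=2\sigma\sqrt{\log(3N^3/\alpha)}.
\end{equation}

\begin{problem}[Classification with noise]\label{prob}
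We are given the turning sequences of $M$ labeled training signals, each with at
most $k$ pieces, including at least one from every atomic class. Find the class
of a signal $s$ from the observation \eqref{eq:model}.
\end{problem}

\subsection{Separation}

A warp can hide a feature between two sampling points, so the difficulty of
Problem \ref{prob} depends on $\theta$ as well as on the templates. Divide $[N]$
from left to right into \emph{runs}, each as long as possible subject to $\theta$
being monotone on it. If $s$ has at most $k$ pieces, there are at most $k$ runs.

\begin{definition}
For $A\subseteq[N]$ let
$\mathcal E_A(\theta,\theta')=\sum_{i\in A}(|\theta_i-\theta'_i|-2\delta)_+^2$.
The \emph{separation} and the \emph{local separation} of $\theta$ from
$\mathbb S_\phi$ are given by
\[
\rho(\theta,\phi)^2=\min_{\theta'\in\cO_N(\phi)}\mathcal E_{[N]}(\theta,\theta'),
\qquad
\rl(\theta,\phi)^2=\min_{\theta'\in\cO_N(\phi)}\ \max_{\text{runs }A}
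\mathcal E_A(\theta,\theta').
\]
\end{definition}

For $\delta=0$, $\rho$ is the Euclidean distance to the sampled atomic class. In
general,
\begin{equation}\label{eq:compare}
\rl\le\rho\le\sqrt k\,\rl .
\end{equation}

\subsection{The Sketch}\label{sec:sketch}

Let $h=\lceil\log_2N\rceil\ge2$. Divide $[N]$ into consecutive \emph{blocks} of
$h$ indices, the last of which may be incomplete. A \emph{test} is a family $T$
of disjoint intervals of one of two kinds:
\begin{itemize}
\item \emph{fine:} the singletons of an interval contained in one block;
\item \emph{coarse:} $R\ge1$ adjacent intervals consisting of
$1,2,4,\dots,2^{R-1}$ complete blocks, arranged from left to right or from right
to left.
\end{itemize}
Every test has at most $h$ members, since $2^{R-1}h\le N$ implies $R\le h$. The
union of its members is its \emph{support}. Put
\begin{align*}
\ell_T&=\min\Big\{c:\sum_{B\in T}|B|\,(\bar Y_B-\delta-c)_+^2\le\lambda^2\Big\},\\
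u_T&=\max\Big\{c:\sum_{B\in T}|B|\,(c-\delta-\bar Y_B)_+^2\le\lambda^2\Big\}.
\end{align*}
For a nonempty interval $I\subseteq[N]$, let $\ell(I)=\max\ell_T$ and
$u(I)=\min u_T$, over the tests supported in $I$. They will serve as a lower
bound for $\max_I\theta$ and an upper bound for $\min_I\theta$, respectively.
Enlarging $I$ can only increase $\ell(I)$ and decrease $u(I)$.

We call $I$ \emph{flat} if $\ell(I)\le u(I)$, and then write
$J(I)=[\ell(I),u(I)]$. Singletons are flat, with
$J(\{i\})=[Y_i-\delta-\lambda,\,Y_i+\delta+\lambda]$.

Scanning from the left, repeatedly cut off the shortest interval that is not
flat. This produces \emph{cells} $C_1,\dots,C_r$ and a remainder $I_{r+1}$, which
is flat or empty. Write $C_j=I_j\cup\{i_j\}$, where $i_j$ is the last index of
$C_j$. Then $I_j$ is nonempty and flat.

\begin{definition}[Sketch]\label{def:sketch}
Suppose that $r\ge1$. For $j\le r$ let
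\[
c_j=\max\{\ell(I_j),u(C_j)\},\qquad
d_j=\text{the point of $J(\{i_j\})$ nearest to $c_j$}.
\]
If $I_{r+1}\ne\emptyset$, let $c_{r+1}$ be the point of $J(I_{r+1})$ nearest to
$d_r$. The \emph{sketch} of $Y$ is the sequence $(c_1,d_1,\dots,c_r,d_r)$,
followed by $c_{r+1}$ if it is defined. We denote by $\pi_Y$ the constant-speed
form of its linear interpolant.

If $r=0$, the sketch is the interval $J([N])$, and a signal visits it if it takes
a value there. In this case $\pi_Y$ is the constant equal to its midpoint.
\end{definition}

\begin{proposition}[Proof in Sections \ref{sec:proofsketch} and
\ref{sec:proofcost}]\label{prop:sketch}
There is an event of probability at least $1-\alpha$, depending only on $\xi$, on
which the following hold for every signal $\phi$.
\begin{enumerate}
\item[(a)] If $\phi$ visits $\theta$, then it visits the sketch.
\item[(b)] If $\phi$ visits the sketch, then $\rl(\theta,\phi)\le14\lambda$.
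\end{enumerate}
For every $Y$, the sketch and $\pi_Y$ can be computed in time $O(N\log\log N)$.
\end{proposition}

\section{Exact classification with noise and relation to $d_T$}\label{sec:results}

\begin{algorithm}[ht]
\caption{Classification of a noisy signal}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} labeled training signals, observation $Y$, parameters
$\lambda,\delta$
\STATE \textbf{Output:} predicted class
\STATE Compute the sketch of $Y$ and, if $r\ge1$, its turning sequence.
\STATE Find the training signals that visit the sketch.
\STATE \textbf{return} the label of one with least total variation among them
(any label if there is none)
\end{algorithmic}
\end{algorithm}

A \emph{rival} of $s$ is a training signal $\phi$ from another class with
$V(\phi)\le V(s)$.

\begin{theorem}[Guarantees with noise - Proof in Section
\ref{sec:proofmain}]\label{thm:main}
In Problem \ref{prob}, suppose that every rival $\phi$ of $s$ satisfies
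\begin{equation}\label{eq:condition}
\rl(\theta,\phi)>14\lambda .
\end{equation}
This holds, in particular, if every rival satisfies
\begin{equation}\label{eq:condition2}
\rho(\theta,\phi)^2>784\,\sigma^2k\log(3N^3/\alpha).
\end{equation}
Then Algorithm \ref{alg} returns the class of $s$ with probability at least
$1-\alpha$. Its running time is $O(N\log\log N+Mk)$.
\end{theorem}

The thresholds involve neither the number of templates, nor their amplitude, nor
the regularity of the warp. The next theorem shows that both have the optimal
order, for fixed $\alpha$.

\begin{theorem}[Optimality - Proof in Section \ref{sec:prooflower}]\label{thm:lower}
For every $\varepsilon\in(0,1)$ there are $\kappa>0$ and $N_0$ with the following
property. Let $N\ge N_0$, $2\le k\le N^{1-\varepsilon}$, $\sigma>0$ and
$\delta=0$, and let the $\xi_i$ be independent $\mathcal N(0,\sigma^2)$
variables. There are piecewise linear templates $\phi_1,\phi_2$, with at most $k$
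pieces and equal total variation, such that every classifier errs with
probability at least $2/5$ on some signal $s\in\mathbb S_{\phi_a}$,
$a\in\{1,2\}$, whose sample vector satisfies
\[
\rho(\theta,\phi_{3-a})^2\ge\kappa\sigma^2k\log N,
\qquad
\rl(\theta,\phi_{3-a})^2\ge\kappa\sigma^2\log N .
\]
\end{theorem}

Thus the minimax squared separation is of order $\sigma^2k\log N$ throughout this
range. By comparison, the squared separation needed to detect $k$ spikes against
a zero background stops growing at $k\approx\sqrt N$ \cite{baraud}. We do not
determine the exact order for $k=N^{1-o(1)}$, and the constants have not been
optimized.

\begin{remark}[Bounded noise]
For $\sigma=0$, condition \eqref{eq:condition} reads $\rho(\theta,\phi)>0$, and
nothing is lost in the constants. If $\rho(\theta,\phi)=0$, there is
$\theta'\in\cO_N(\phi)$ with $\|\theta-\theta'\|_\infty\le2\delta$, and
$(\theta+\theta')/2$ is a possible observation from both classes. This condition
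concerns the sampled signal. We do not claim that it follows from the Fr\'echet
separation of templates under which \cite{horst,huang} apply.
\end{remark}

We now compare with the rule of \cite{source}. Part (a) below turns the inclusion
proved there into an equality.

\begin{proposition}[Proof in Section \ref{sec:proofdT}]\label{prop:dT}\leavevmode
\begin{enumerate}
\item[(a)] If nonconstant signals satisfy \textbf{H} and $d_T(s,\phi)=0$, then
$s\in\mathbb S_\phi$.
\item[(b)] Let $\phi_1(t)=t$, $\phi_2(t)=t/2$ and
$s(t)=t^4\in\mathbb S_{\phi_1}$. Let $\delta=0$, let the $\xi_i$ be independent
$\mathcal N(0,\sigma^2)$ with any fixed $\sigma>0$, and let $\widetilde Y$
interpolate $Y$ linearly at the points $(i-1)/(N-1)$. Then
$d_T(\widetilde Y,\phi_2)<d_T(\widetilde Y,\phi_1)$ with probability tending to
one as $N\to\infty$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Fixed signals and noisy training - Proof in Section
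\ref{sec:proofmain}]\label{thm:training}
In Problem \ref{prob} let $\delta=0$, and let $\omega$ be a common modulus of
continuity of $s$ and the training signals. Let $\Delta>0$ be the minimum of
$\|\hat s-\hat\phi\|_{L^2}$ over the training signals $\phi$ from other classes,
and put
\[
\beta=(2k+1)\min_{m\in[N]}\Big(\omega(2m/N)+14\lambda\sqrt{k/m}\Big).
\]
\begin{enumerate}
\item[(a)] If $\beta<\Delta$, then \eqref{eq:condition2} holds for every rival.
\item[(b)] Suppose that the training signals, too, are known only through
observations $X_1,\dots,X_M$ of the form \eqref{eq:model}. If $\beta<\Delta/4$,
then with probability at least $1-(M+1)\alpha$ every minimizer of
$j\mapsto d_T(\pi_Y,\pi_{X_j})$ carries the label of $s$.
\end{enumerate}
\end{theorem}

For fixed signals, $\beta\to0$ whenever $\lambda=o(\sqrt N)$: choose $m=o(N)$
with $\lambda^2=o(m)$. Taking $\sigma=0$, we obtain exact classification in every
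instance of the problem of \cite{source}, from finitely many samples. Taking
$\alpha=1/N$, we obtain it with probability tending to one for any noise level
$\sigma=o(\sqrt{N/\log N})$, in both the test and the training data. We make no
optimality claim for the bound in (b).

\medskip
\noindent\textbf{Example:} Let $\delta=0$, and take two tent-shaped templates
that rise from $0$ to the heights $1$ and $1+a$, respectively, and return to $0$.
A warp of the lower tent has no rival. For a warp of the higher one,
$\rho^2=\sum_i(\theta_i-1)_+^2$. If the warp stays at the top for $n$ samples,
then $a>20\lambda/\sqrt n$ suffices. For the unwarped tent and $1/N\ll a\le1$,
the sum is of order $Na^3$, and $a\ge C(\lambda^2/N)^{1/3}$ suffices. The
algorithm does not need to know which warp occurred.

\section{Formal Statements and Proofs}\label{sec:proofs}

\subsection{The Sketch}\label{sec:proofsketch}

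Let $\Omega$ be the event that
\begin{equation}\label{eq:event}
\sum_{B\in T}|B|\,\bar\xi_B^{\,2}\le\lambda^2\qquad\text{for every test }T.
\end{equation}
The sum is the squared norm of an orthogonal projection of $\xi$ of rank at most
$h$. Each interval is the support of at most three tests, so there are at most
$3N^2$ tests. For $\sigma>0$, Lemma \ref{lem:tail} and the bound
$2^{h/2}\le\sqrt{2N}\le N$ give
\[
\mathbb P(\Omega^c)\le3N^3e^{-\lambda^2/(4\sigma^2)}=\alpha .
\]
For $\sigma=0$ we have $\xi=0$ almost surely. In the rest of this subsection we
assume that $\Omega$ holds.

\begin{lemma}\label{lem:valid}
For every interval $I$ we have $\ell(I)\le\max_I\theta$ and
$u(I)\ge\min_I\theta$. Moreover, for $j\le r$,
\begin{equation}\label{eq:cross}
c_j\in J(I_j),\qquad c_j,d_j\in\big[\min\nolimits_{C_j}\theta,\
\max\nolimits_{C_j}\theta\big],
\end{equation}
and $d_j$ lies between $c_j$ and $\theta_{i_j}$.
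\end{lemma}

\begin{proof}
Let $c=\max_I\theta$. For $B\subseteq I$ we have
$\bar Y_B-\delta-c\le\bar\xi_B$. By \eqref{eq:event}, $\ell_T\le c$ for every
test supported in $I$. The bound for $u(I)$ is symmetric.

We have $\ell(I_j)\le u(I_j)$ because $I_j$ is flat, and $u(C_j)<\ell(C_j)$
because $C_j$ is not. Also $\ell(I_j)\le\ell(C_j)$ and $u(C_j)\le u(I_j)$.
Therefore $c_j\le\min\{u(I_j),\ell(C_j)\}$. It follows that $c_j\in J(I_j)$ and
\[
\min\nolimits_{C_j}\theta\le u(C_j)\le c_j\le\ell(C_j)
\le\max\nolimits_{C_j}\theta .
\]
Finally, $\theta_{i_j}\in J(\{i_j\})$ by the first assertion. The point of an
interval nearest to $c_j$ lies between $c_j$ and any other point of that
interval, which proves the claims about $d_j$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $I$ be flat, let $c\in J(I)$, and let $A\subseteq I$ be an interval on which
$\theta$ is monotone. Then
\[
\sum_{i\in A}(|\theta_i-c|-2\delta)_+^2\le40\lambda^2 .
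\]
If $I$ is a singleton, the sum is at most $4\lambda^2$.
\end{lemma}

\begin{proof}
For a singleton, both $\theta_i$ and $c$ lie in $J(\{i\})$, which has length
$2\delta+2\lambda$. For the general case, note that
\[
(\bar\theta_B-c-2\delta)_+\le(\bar Y_B-\delta-c)_++|\bar\xi_B| .
\]
If $T$ is supported in $I$, then $c\ge\ell_T$. The triangle inequality and
\eqref{eq:event} now give
\begin{equation}\label{eq:power}
\sum_{B\in T}|B|\,(\bar\theta_B-c-2\delta)_+^2\le4\lambda^2 .
\end{equation}
Put $f_i=(\theta_i-c-2\delta)_+$. By \eqref{eq:power} for fine tests, the sum of
$f_i^2$ over the part of $A$ in any one block is at most $4\lambda^2$.

The interval $A$ consists of $n\ge0$ complete blocks and at most two further
intervals, each inside one block. The latter contribute at most $8\lambda^2$.
Suppose that $n\ge1$, and let $R$ be the largest integer with $2^R-1\le n$.
Starting at the end where $\theta$ is largest, group the complete blocks into
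intervals $B_0,\dots,B_{R-1}$ of $1,2,\dots,2^{R-1}$ blocks, and a possibly empty
remainder $B_R$ of fewer than $2^R$ blocks. The first $R$ intervals form a coarse
test. For $1\le p\le R$ and $i\in B_p$, monotonicity gives
$\theta_i\le\bar\theta_{B_{p-1}}$, and $|B_p|\le2|B_{p-1}|$. Hence
\[
\sum_{p=1}^R\sum_{i\in B_p}f_i^2
\le2\sum_{p=0}^{R-1}|B_p|\,(\bar\theta_{B_p}-c-2\delta)_+^2\le8\lambda^2 .
\]
The block $B_0$ contributes at most $4\lambda^2$, so
$\sum_{i\in A}f_i^2\le20\lambda^2$. Since $c\le u(I)$, the same argument with
signs reversed bounds $\sum_{i\in A}(c-\theta_i-2\delta)_+^2$ by $20\lambda^2$.
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sketch}(a)]
Let $\theta_i=\phi(t_i)$ with $t_1\le\dots\le t_N$. By \eqref{eq:cross} and
continuity, $\phi$ takes the value $c_j$ at a time
$\tau_j\in[t_{\min C_j},t_{i_j}]$. As $d_j$ lies between $c_j$ and
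$\theta_{i_j}$, it is taken at a time in $[\tau_j,t_{i_j}]$. These times are in
the required order.

If $I=I_{r+1}$ is nonempty, then $\ell(I)\le\max_I\theta$ and
$\min_I\theta\le u(I)$, so $J(I)$ meets $[\min_I\theta,\max_I\theta]$. Thus
$\phi$ takes a value $w\in J(I)$ at a time in $[t_{\min I},t_N]$. This settles
the case $r=0$. If $r\ge1$, then $c_{r+1}$ lies between $d_r$ and $w$, and (IV)
applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sketch}(b)]
If $r=0$, then $\phi$ visits a constant vector with value in $J([N])$, and Lemma
\ref{lem:flat} applies to each run. Let $r\ge1$, and define $z\in\R^N$ by $z=c_j$
on $I_j$ and $z_{i_j}=d_j$. Since $\phi$ visits the sketch, $z\in\cO_N(\phi)$. We
modify $z$ so that it agrees with $\theta$ on most of each run.

Write $C_{r+1}=I_{r+1}$. Let $A$ be a run, and let $C_p,\dots,C_q$ be the sets
that it meets. If $q-p\le3$, put $G_A=\emptyset$. Otherwise put
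\[
G_A=C_{p+2}\cup\dots\cup C_{q-2}.
\]
In the second case $C_{p+1}$ and $C_{q-1}$ are cells contained in $A$. Suppose
that $\theta$ is non-decreasing on $A$; the other case is symmetric. By
\eqref{eq:cross}, for every $i\in G_A$,
\[
d_{p+1}\le\max\nolimits_{C_{p+1}}\theta\le\theta_i
\le\min\nolimits_{C_{q-1}}\theta\le c_{q-1}.
\]
Here $d_{p+1}$ and $c_{q-1}$ are the entries of $z$ immediately before and after
$G_A$. By (IV), replacing $z$ by $\theta$ on $G_A$ gives another vector of
$\cO_N(\phi)$. The two neighboring indices belong to $A\setminus G_A$, so the
replacements for different runs do not interfere. Let $\theta'\in\cO_N(\phi)$ be
the result of making all of them.

On a run $A$, the vector $\theta'$ differs from $\theta$ only within at most four
sets $C_j$, where it equals $z$. By Lemma \ref{lem:flat}, each of these
contributes at most $40\lambda^2$ on $A\cap I_j$ and $4\lambda^2$ at $i_j$.
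Therefore
$\mathcal E_A(\theta,\theta')\le176\lambda^2\le(14\lambda)^2$.
\end{proof}

\subsection{Computation of the Sketch}\label{sec:proofcost}

After computing the partial sums of $Y$, every interval mean is available in
constant time. We describe the computation of $\ell$; that of $u$ is symmetric.

\textbf{Step 1: a growing test.} Suppose that at most $h$ intervals are added to
a test one at a time. Keep the numbers $y_B=\bar Y_B-\delta$ in a min-heap,
together with the sums of $|B|$, $|B|y_B$ and $|B|y_B^2$ over the heap. After an
insertion, let $y$ be the smallest entry. If
$\sum_{\text{heap}}|B|(y_B-y)^2>\lambda^2$, delete that entry and repeat.

A deleted entry is smaller than the current $\ell_T$. Since $\ell_T$ never
decreases, such an entry does not affect this or any later value of $\ell_T$.
When the deletions stop, $\ell_T$ is the smaller root $c$ of
$\sum_{\text{heap}}|B|(y_B-c)^2=\lambda^2$. Each entry is inserted and deleted at
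most once, so the amortized cost is $O(\log h)$ per insertion.

\textbf{Step 2: coarse tests.} The coarse tests with a given first block and
direction form a growing test. There are at most $2N/h$ such families, each with
at most $h$ tests. By Step 1, all these values $\ell_T$, at most $2N$ in number,
are found in time $O(N\log h)$. Store them by the right endpoint of the support.

\textbf{Step 3: the scan.} Suppose that the current cell starts at $p$ and that
the index $i$ is appended. The new tests are those whose support ends at $i$ and
starts at or after $p$. The coarse ones are read from the list stored at $i$.
Among the fine ones only the longest matters. It is a growing test, restarted
whenever a block or a cell begins, so Step 1 applies again.

The scan thus costs $O(N\log h)=O(N\log\log N)$ and supplies every quantity in
Definition \ref{def:sketch}. One more pass extracts the turning sequence. This
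completes the proof of Proposition \ref{prop:sketch}.\qed

\subsection{Solving the classification problem}\label{sec:proofmain}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume that $\Omega$ holds. A training signal from the atomic class of $s$ visits
$\theta$, hence the sketch, and has total variation $V(s)$. The algorithm
therefore selects a training signal $\phi$ that visits the sketch and has
$V(\phi)\le V(s)$. By Proposition \ref{prop:sketch}(b),
$\rl(\theta,\phi)\le14\lambda$. So $\phi$ is not a rival, and its label is
correct.

Condition \eqref{eq:condition2} says that $\rho>14\lambda\sqrt k$, which implies
\eqref{eq:condition} by \eqref{eq:compare}. The sketch is computed once, after
which each training signal costs $O(k)$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $s$ have at most $k$ pieces, modulus of continuity $\omega$ and sample vector
$\theta$. Let $\psi$ be a signal with $V(\psi)\le V(s)$, and suppose that
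$\|\theta-\theta'\|_2\le D$ for some $\theta'\in\cO_N(\psi)$. Then, for every
$m\in[N]$,
\[
\|\hat\psi-\hat s\|_\infty\le(2k+1)\gamma,
\qquad\gamma=\omega(2m/N)+D/\sqrt m .
\]
\end{lemma}

\begin{proof}
Divide $[N]$ into intervals with between $m$ and $2m-1$ indices, and select in
each an index with $|\theta_i-\theta'_i|\le D/\sqrt m$. To $t\in[0,1]$ assign the
selected index in the interval of the sampling point nearest to $t$, breaking
ties to the left. This assignment is non-decreasing, and the assigned sampling
point is within $2m/N$ of $t$. Apply it to times at which $s$ takes its turning
values $v_0,\dots,v_n$. We obtain $\tau_0\le\dots\le\tau_n$ with
$|\hat\psi(\tau_j)-v_j|\le\gamma$.

Put $V=V(s)$. If $V=0$, both signals are constant and we are done. Otherwise let
$0=a_0<\dots<a_n=1$ be the knots of $\hat s$. Since $\hat\psi$ is $V$-Lipschitz,
\[
V(\tau_j-\tau_{j-1})\ge|v_j-v_{j-1}|-2\gamma=V(a_j-a_{j-1})-2\gamma .
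\]
Summing from the left gives $V\tau_j\ge Va_j-2k\gamma$, and summing from the
right gives $V(1-\tau_j)\ge V(1-a_j)-2k\gamma$. Hence
$V|\tau_j-a_j|\le2k\gamma$, and $|\hat\psi(a_j)-\hat s(a_j)|\le(2k+1)\gamma$.
Between consecutive knots $\hat s$ has slope $\pm V$, so $\hat\psi-\hat s$ is
monotone there. The bound therefore holds on all of $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:training}]
Signals of different classes have different turning sequences, so $\Delta>0$.

(a) If a rival satisfied $\rho(\theta,\phi)\le14\lambda\sqrt k$, Lemma
\ref{lem:rigid} would give $\Delta\le\|\hat\phi-\hat s\|_\infty\le\beta$.

(b) With probability at least $1-(M+1)\alpha$, the event $\Omega$ holds for all
$M+1$ observations. Then $V(\pi_Y)\le V(s)$: if $r\ge1$ this is because $s$
visits the sketch, and if $r=0$ then $\pi_Y$ is constant. Also $\pi_Y$ visits the
sketch, so $\rho(\theta,\pi_Y)\le14\lambda\sqrt k$. Lemma \ref{lem:rigid} gives
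$\|\pi_Y-\hat s\|_\infty\le\beta$, and the same holds for each training signal
and its sketch. By \eqref{eq:L2}, $d_T(\pi_Y,\pi_{X_j})$ is at most $2\beta$ for
a training signal in the atomic class of $s$. For a training signal from another
class it is at least $\Delta-2\beta>2\beta$.
\end{proof}

\subsection{Optimality}\label{sec:prooflower}

We use the following computation. Place a spike of height $\pm\mu$, with a fixed
sign, at a uniformly chosen one of $b$ coordinates, and add independent
$\mathcal N(0,\sigma^2)$ noise. Relative to pure noise, the observation has
density
\[
g(y)=\frac1b\sum_{i=1}^b
\exp\Big(\pm\frac{\mu y_i}{\sigma^2}-\frac{\mu^2}{2\sigma^2}\Big).
\]
Under pure noise the exponentials are independent, with mean $1$ and variance
$e^{\mu^2/\sigma^2}-1$. Writing $\E_0$ for expectation under pure noise, we get
\begin{equation}\label{eq:chi}
\E_0(g-1)^2\le b^{-1/2}\qquad\text{when }\mu^2=\tfrac12\sigma^2\log b .
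\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A \emph{tent} of height $H$ goes linearly from $0$ to $H$ and back to $0$. Put
$L=\lceil3/\varepsilon\rceil$ and $k_0=320(L+1)2^L$. We construct a prior on each
of $\cO_N(\phi_1)$ and $\cO_N(\phi_2)$, and denote the resulting laws of $Y$ by
$P_1$ and $P_2$.

If $k<k_0$, take tents of heights $\mu$ and $-\mu$, where
$\mu^2=\frac12\sigma^2\log N$. Let $\theta$ be a single spike of the
corresponding sign at a uniform position. Its separation and its local separation
from the other class are at least $\mu$. By \eqref{eq:chi}, each of $P_1,P_2$ is
within $N^{-1/4}$ of pure noise in total variation. Lemma \ref{lem:test} proves
the claim, for any $\kappa\le1/(2k_0)$. From now on let $k\ge k_0$.

\textbf{Step 1: the templates.} Set
\[
n=2\Big\lfloor\frac{k}{4(L+1)}\Big\rfloor,\qquad b=\lfloor N/k\rfloor,\qquad
\mu^2=\tfrac12\sigma^2\log b,\qquad H=3\mu\sqrt n .
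\]
Then $n\ge k/(4(L+1))\ge80\cdot2^L$ and $b\ge\lfloor N^\varepsilon\rfloor$. Each
template consists of $n$ consecutive \emph{segments}. A segment has either $L$ or
$L-1$ small tents of height $\mu$, followed by a tall tent of height $H$. The
segments with $L$ small tents are the odd ones in $\phi_1$ and the even ones in
$\phi_2$. The templates have equal total variation, because $n$ is even, and at
most $2n(L+1)\le k$ pieces.

\textbf{Step 2: the priors.} Allot $L(b+1)+2$ consecutive indices to each
segment. They hold $L$ groups of $b$ indices, with a zero sample before, between
and after the groups, and then one \emph{tall sample} of value $H$. This uses at
most $n(L+1)(b+1)\le kb\le N$ indices. The remaining samples, at the end, are
zero.

Independently in each segment, choose a set $W\subseteq[L]$ uniformly among those
whose size has the same parity as the number of small tents of the template in
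that segment. In each group indexed by $W$, put a spike of height $\mu$ at an
independent uniform position. All other entries of the groups are zero. The
parity condition ensures that $|W|$ is at most the number of small tents.
Therefore the template visits $\theta$.

\textbf{Step 3: the two laws are close.} Fix a segment, and let $g_1,\dots,g_L$
be the densities $g$ for its groups. According to the parity of $|W|$, the
observations in these groups have one of the densities
\[
f_\pm=2^{-L}\Big(\prod_{j=1}^L(1+g_j)\pm\prod_{j=1}^L(1-g_j)\Big)
\]
relative to pure noise. Since $g_j\ge0$,
\[
\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac{(f_+-f_-)^2}{f_++f_-}
=2^{1-L}\prod_{j=1}^L\frac{(1-g_j)^2}{1+g_j}\le\prod_{j=1}^L(1-g_j)^2 .
\]
By independence and \eqref{eq:chi}, the last product has expectation at most
$b^{-L/2}$. The segments are independent, and the coordinates outside the groups
have the same law under both priors. Lemma \ref{lem:test} gives
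\[
\mathrm{TV}(P_1,P_2)^2\le nb^{-L/2}
\le N\lfloor N^\varepsilon\rfloor^{-3/(2\varepsilon)},
\]
which is at most $1/100$ for large $N$. Thus every classifier has average error
at least $0.45$ under one of the priors. The rest of the argument is the same for
both, so suppose that it is the first.

\textbf{Step 4: separation.} Let $K$ be the number of odd segments with $W=[L]$.
We claim that every $\theta'\in\cO_N(\phi_2)$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $\|\theta-\theta'\|_\infty\ge H/3=\mu\sqrt n$;
\item[(ii)] each of these $K$ segments has an index with
$|\theta_i-\theta'_i|\ge\mu/2$.
\end{enumerate}
Write $\theta'_i=\phi_2(t_i)$ with $t_1\le\dots\le t_N$, and suppose that (i)
fails. The times of the $n$ tall samples lie in $\{\phi_2>2H/3\}$. They lie in
distinct components of this set, because between two tall samples there is an
index with $\theta'_i<H/3$. There are exactly $n$ components, one in each tall
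tent. Hence the $j$th tall sample is matched to the $j$th tall tent.

Consider one of the $K$ segments, and suppose that $|\theta_i-\theta'_i|<\mu/2$
throughout it. Each of its $L$ spikes has $\theta'_i>\mu/2$, and the zero samples
before, between and after them have $\theta'_i<\mu/2$. So $\{\phi_2>\mu/2\}$ has
$L$ distinct components lying strictly between the times of the first and last of
these zero samples. By the matching of the tall samples, these components belong
to small tents of the same segment of $\phi_2$. There are only $L-1$ such tents.
This contradiction proves the claim. It follows that
\[
\rho(\theta,\phi_2)^2\ge K\mu^2/4,\qquad\text{and}\qquad
\rl(\theta,\phi_2)^2\ge\mu^2/4\quad\text{if }K\ge1 .
\]

\textbf{Step 5: conclusion.} The variable $K$ is binomial with parameters $n/2$
and $2^{1-L}$, so its mean is $n2^{-L}\ge80$. By Chebyshev's inequality,
$K\ge n2^{-L-1}$ with probability at least $0.95$. Since the average error is at
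least $0.45$, some $\theta$ with $K\ge n2^{-L-1}$ is misclassified with
probability at least $0.4$. For large $N$ we have
$\mu^2\ge\frac\varepsilon4\sigma^2\log N$. Together with $n\ge k/(4(L+1))$, this
gives both separation bounds, with $\kappa$ depending only on $\varepsilon$.
\end{proof}

\subsection{The $d_T$ Divergence}\label{sec:proofdT}

We first check that our atomic classes agree with those of \cite{source}. There,
the warps form the set $\mathcal G$ of non-decreasing maps of $[0,1]$ onto itself
that satisfy \textbf{H}. Composition with a warp preserves the turning sequence.
Conversely, let $s$ and $\phi$ satisfy \textbf{H} and have the same turning
sequence. Then $F_s,F_\phi\in\mathcal G$. The proof of transitivity in
\cite[Section 6.2]{source} constructs, for any $F,G\in\mathcal G$, warps
$g_1,g_2\in\mathcal G$ with $F\circ g_1=G\circ g_2$. Applying this to $F_s$ and
$F_\phi$, and composing with $\hat s=\hat\phi$, gives $s\circ g_1=\phi\circ g_2$.

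\begin{proof}[Proof of Proposition \ref{prop:dT}]
(a) Under \textbf{H}, all but finitely many $y\in(0,1)$ can be written as
$y=F_s(x)=F_\phi(x')$, where $F_s$ and $F_\phi$ are $C^1$ with positive
derivative near $x$ and $x'$, respectively. Near such an $x$, the map
$g=F_\phi^\dagger\circ F_s$ is $C^1$ with $g'>0$, and $g(x)=x'$. The integrand of
$d_T^2$ is continuous there, so it vanishes. Hence
$\hat s(y)=s(x)=\phi(x')=\hat\phi(y)$. By continuity, $\hat s=\hat\phi$.

(b) Both templates are linear, so both transport maps equal $F=F_{\widetilde Y}$,
and
\begin{equation}\label{eq:diff}
d_T(\widetilde Y,\phi_1)^2-d_T(\widetilde Y,\phi_2)^2
=\int_0^1\Big(\frac34F^2-\widetilde YF\Big)\sqrt{F'}\,dx .
\end{equation}
Realize the noise for all $N$ by one independent sequence $(\xi_i)$, and put
$Z_i=|\xi_{i+1}-\xi_i|$. If $U_i$ is a fixed integrable function of
$(\xi_i,\xi_{i+1})$, the strong law of large numbers applies separately to even
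and odd $i$. Approximation by step functions then shows that, for continuous $w$,
\begin{equation}\label{eq:lln}
\frac1N\sum_{i<N}w(i/N)U_i\longrightarrow\E U_1\int_0^1w
\qquad\text{almost surely}.
\end{equation}
We have $|Y_{i+1}-Y_i|=Z_i+O(1/N)$ uniformly in $i$. By the strong law and
monotonicity, $F(x)\to x$ uniformly, almost surely. On the $i$th interpolation
interval,
\[
\sqrt{F'}=(1+o(1))\,\frac{\sqrt{Z_i}+O(N^{-1/2})}{\sqrt{\E Z_1}},
\]
and the mean of $\widetilde Y$ is $(i/N)^4+(\xi_i+\xi_{i+1})/2+O(1/N)$, both
uniformly in $i$. The averages of $(1+|\xi_i|+|\xi_{i+1}|)(1+\sqrt{Z_i})$ stay
bounded, so these errors contribute $o(1)$ to \eqref{eq:diff}. By symmetry,
$\E[(\xi_1+\xi_2)\sqrt{Z_1}]=0$. Thus \eqref{eq:lln} shows that \eqref{eq:diff}
converges almost surely to
\[
\frac{\E\sqrt{Z_1}}{\sqrt{\E Z_1}}\int_0^1\Big(\frac34x^2-x^5\Big)dx
=\frac{\E\sqrt{Z_1}}{12\sqrt{\E Z_1}}>0 .\qedhere
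\]
\end{proof}

\section{Appendix: Two Probabilistic Facts}\label{sec:appendix}

\begin{lemma}\label{lem:tail}
Let $\xi$ satisfy \eqref{eq:model} with $\sigma>0$, and let $\Pi$ be an
orthogonal projection of rank $d$. Then
$\mathbb P(\|\Pi\xi\|_2>\lambda)\le2^{d/2}e^{-\lambda^2/(4\sigma^2)}$.
\end{lemma}

\begin{proof}
We use the Gaussian linearization of \cite{hsu}. For a standard Gaussian vector
$G$ independent of $\xi$,
\[
\E\exp\frac{\|\Pi\xi\|_2^2}{4\sigma^2}
=\E\exp\frac{\langle\Pi G,\xi\rangle}{\sqrt2\,\sigma}
\le\E\exp\frac{\|\Pi G\|_2^2}{4}=2^{d/2}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[{\cite[Chapter 2]{tsybakov}}]\label{lem:test}
For probability laws $P,Q$ with densities $p,q$, let
$\mathrm{TV}(P,Q)=\frac12\int|p-q|$ and
$\mathrm{Hel}^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The two error probabilities of any
test between $P$ and $Q$, randomized or not, add up to at least
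$1-\mathrm{TV}(P,Q)$. Moreover, $\mathrm{TV}\le\mathrm{Hel}$ and
\[
\mathrm{Hel}^2\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)
\le\sum_j\mathrm{Hel}^2(P_j,Q_j).
\]
\end{lemma}

\end{document}
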